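\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{float, amsmath, amsthm, amssymb, algorithm, algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\title{On the Envy-free Allocation of Chores with Collective Costs:\\ Short Proofs of the Theorems of Yin and Mehta}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Three agents must share a set of indivisible chores. Two have additive costs and the third has an arbitrary monotone cost function. Yin and Mehta proved that an allocation that is envy-free up to any chore (EFX) exists if the two additive cost functions order the chores identically and are collective, meaning that any two chores together outweigh any single chore. We prove this in a few lines by writing the partition down: deal out the chores from the costliest to the cheapest, reverse the incomplete last round, and let the third agent choose first. We also shorten the proof of their second theorem, which finds in linear time an allocation that is envy-free up to transferring any chore (tEFX) when each additive agent's costs are within a factor of two of one another. Finally, we show that the first theorem remains true for two collective additive cost functions that order the chores differently.
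\end{abstract}

\section{Introduction}

The mathematical study of fair division goes back to Steinhaus \cite{Steinhaus}. A set of items is to be shared among agents who evaluate them differently. The items are \emph{goods} if the agents want them and \emph{chores} if the agents would rather avoid them. Ideally no agent prefers another's bundle to her own, but a single indivisible item already makes this impossible. One therefore asks that any envy be small.

\paragraph{Envy-freeness up to \textit{any} item (EFX) for goods} Here envy must vanish when any one good is removed from the envied bundle \cite{Caragiannis}. Such allocations exist for three additive agents \cite{CGM}, and even when only one of the three is additive and the others are monotone \cite{Akrami}. Amanatidis et al.\ \cite{Amanatidis} showed that a variant of round-robin finds one for any number of additive agents, provided each agent's values are within a factor of two of one another.

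\paragraph{Envy-freeness up to \textit{any} item (EFX) for chores} Here envy must vanish when any one chore is removed from the envious agent's own bundle. Such allocations can fail to exist for three agents with monotone costs \cite{CS} and for four or more agents with additive costs \cite{HeTao}. The case of three additive agents is reported as open in \cite{Zhang}. They do exist when all costs are additive and have an identical ordering (IDO) of the chores \cite{LiLiWu}.

Yin and Mehta \cite{YM} considered three agents with additive costs $c_1,c_2$ and an arbitrary monotone cost $c_3$, and proved two theorems. (Definitions are in Section~\ref{sec:prelim}.)
\begin{itemize}
    \item If $c_1$ and $c_2$ are IDO and collective, an EFX allocation exists \cite[Theorem 4.3]{YM}.
    \item If $c_1$ and $c_2$ are 2-ratio-bounded, an allocation with the weaker property tEFX can be found in time $O(m)$, where $m$ is the number of chores \cite[Theorem 5.2]{YM}.
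\end{itemize}
Their proof of the first theorem perturbs the costs to remove ties, and then lowers a potential function by three kinds of exchange while preserving an invariant.

The simplest later proof we know is that of Kobayashi, Mahara and Sakamoto \cite[Theorem 4.1 and the remark after its proof]{KMS}. It gives more: it needs no collectivity, and it allows any number of IDO agents. It inserts the chores one at a time and maintains a perfect matching between agents and bundles they accept, repairing the matching along a cycle or a path of an auxiliary digraph. Zhang \cite[Lemma 5.2]{Zhang} writes out this insertion step for three additive agents. The second theorem was extended by Afshinmehr et al.\ \cite{Afshinmehr}, who obtain tEFX existence with one additive 2-ratio-bounded agent and two monotone agents.

\subsection{Our Contributions}

We reprove both theorems of \cite{YM} at full strength and then strengthen their existence statements. None of the proofs relies on an outside result. We do not reprove the more general theorems of \cite{KMS} and \cite{Afshinmehr}.

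\paragraph{An explicit EFX allocation for two collective IDO cost functions} Our main contribution is a direct proof of the first theorem (Theorem~\ref{thm:ido}). We exhibit a partition, depending only on the common order of the chores, in which both additive agents accept \emph{every} bundle. The proof is a term-by-term comparison of two bundles. It needs no perturbation, potential function, induction, auxiliary graph or reassignment of bundles.

The dealing pattern, round-robin with the incomplete last round reversed, is the one that Amanatidis et al.\ \cite[Theorem 4.4]{Amanatidis} used for goods. What we add is the observation that, applied to chores from the costliest down, it makes all bundles acceptable under collectivity alone. The unrestricted agent can then simply choose first.

\paragraph{A shorter proof for two 2-ratio-bounded cost functions} For the second theorem (Theorem~\ref{thm:tefx}) we keep the transfer loop of \cite{YM} but change its invariant and stopping rule. This removes the case analysis. It also removes the need for an initial EFX partition and for finding cheapest chores, so the time is $O(m)$ on unsorted input.

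\paragraph{EFX for two collective cost functions without IDO} A variation of the first construction shows that an EFX allocation exists whenever $c_1,c_2$ are additive and collective, even in a weak sense, and $c_3$ is monotone (Theorem~\ref{thm:general}). This drops the IDO hypothesis from the first theorem of \cite{YM}, and it upgrades tEFX to EFX in the existence statement of the second. To our knowledge this result is new.

\section{Preliminaries}\label{sec:prelim}

The agents are $1,2,3$, and $M$ is a set of $m\ge1$ chores. Agent $i$ has a cost function $c_i:2^M\to\mathbb{R}_{\ge0}$. Throughout the paper:
\begin{itemize}
    \item $c_1$ and $c_2$ are \emph{additive}: $c_i(S)=\sum_{b\in S}c_i(b)$;
    \item $c_3$ is \emph{monotone}: $c_3(S)\le c_3(T)$ whenever $S\subseteq T$.
\end{itemize}
We omit the braces around single chores. A \emph{partition} $(X_1,X_2,X_3)$ of $M$ may have empty bundles, and an \emph{allocation} gives its three bundles to different agents. Ties are allowed everywhere and are broken arbitrarily. Running times count additions, subtractions, comparisons and evaluations of $c_3$ as single steps.

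\begin{definition}
A bundle $X_j$ of a partition is \emph{EFX-feasible} for agent $i$ if
\[
c_i(X_j\setminus b)\le c_i(X_k)\qquad\text{for all } b\in X_j \text{ and } k\ne j.
\]
It is \emph{tEFX-feasible} if the same holds with $c_i(X_k\cup b)$ on the right. An allocation is \emph{(t)EFX} if each agent's bundle is (t)EFX-feasible for her. By monotonicity, EFX implies tEFX.
\end{definition}

\begin{definition}
Let $c$ and $c'$ be additive cost functions.
\begin{itemize}
    \item $c$ is \emph{weakly collective} if $c(x)\le c(y)+c(z)$ for all $x,y,z\in M$ with $y\ne z$. It is \emph{collective} if these inequalities are strict.
    \item $c$ is \emph{2-ratio-bounded} if $c(x)\le 2c(y)$ for all $x,y\in M$.
    \item $c$ and $c'$ are \emph{IDO} if $c(x)>c(y)\iff c'(x)>c'(y)$ for all $x,y\in M$.
\end{itemize}
\end{definition}

Collective functions and 2-ratio-bounded functions are both weakly collective. Agent 3 enters our proofs only through the following form of cut-and-choose, so she is a secretive agent in the sense of \cite{Secretive}.

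\begin{observation}\label{obs:choose}
Suppose a partition has bundles $A_1,A_2,B$ such that $A_i$ and $B$ are (t)EFX-feasible for agent $i$, for $i=1,2$. Then its bundles can be assigned to form a (t)EFX allocation.
\end{observation}

\begin{proof}
Agent 3 takes her cheapest bundle, which is EFX-feasible for her by monotonicity. Agent $i\in\{1,2\}$ takes $A_i$ if it is still available, and $B$ otherwise.
\end{proof}

\section{Technical Overview}

Suppose the chores are dealt in rounds, from the costliest to the cheapest, one to each bundle per round. When we compare two bundles, each chore of the first is paid for by the chore that the second received one round earlier. Only the top chore of the first bundle is left over, and by collectivity any two spare chores pay for it. Reversing the incomplete last round ensures that two spare chores are available whenever they are needed. This is the entire argument of Section~\ref{sec:ido}.

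For tEFX with 2-ratio-bounded costs, an agent accepts any bundle that exceeds the others by at most her largest cost for a single chore. Section~\ref{sec:tefx} tracks only this condition, so it never matters which chore is moved.

In Section~\ref{sec:general} we use the fact that comparing a chore with one from the previous round does not depend on the order within a round. Agent 1 can therefore form the rounds while agent 2 decides how each round is dealt. The three sections can be read independently.

\section{An Explicit EFX Allocation for Two Collective IDO Cost Functions}\label{sec:ido}

\begin{algorithm}[H]
\caption{Dealing the Chores}\label{alg:deal}
\begin{algorithmic}[1]
\Require Additive, weakly collective, IDO cost functions $c_1,c_2$ on $m=3q+r$ chores, $0\le r\le2$.
\Ensure A partition $(X_1,X_2,X_3)$.
\State List the chores in an order of non-increasing cost for both $c_1$ and $c_2$.
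\State Deal the first $3q$ chores in $q$ full rounds, each in the order $X_1,X_2,X_3$.
\State Deal the remaining $r$ chores in the reverse order: first to $X_3$, then to $X_2$.
\end{algorithmic}
\end{algorithm}

For example, the list $b_1,\dots,b_8$ gives $\{b_1,b_4\}$, $\{b_2,b_5,b_8\}$, $\{b_3,b_6,b_7\}$. In general,
\begin{equation}\label{eq:sizes}
q\le|X_1|\le|X_2|\le|X_3|\le q+1.
\end{equation}

\begin{theorem}\label{thm:ido}
If $c_1,c_2$ are additive, weakly collective and IDO, and $c_3$ is monotone, then an EFX allocation exists.
\end{theorem}

\begin{proof}
We show that every bundle of Algorithm~\ref{alg:deal} is EFX-feasible for agents 1 and 2. Agent 3 can then take her cheapest bundle and leave the other two to them.

Fix $c\in\{c_1,c_2\}$ and $j\ne k$. Write $X_j=\{x_1,\dots,x_s\}$ and $X_k=\{y_1,\dots,y_t\}$, where the index is the round in which the chore was dealt. Bundles with at most one chore are EFX-feasible, so let $s\ge2$. Since $x_s$ is a cheapest chore of $X_j$, it suffices to prove
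\[
c(x_1)+\dots+c(x_{s-1})\le c(y_1)+\dots+c(y_t).
\]
\begin{itemize}
    \item Let $k<j$. By \eqref{eq:sizes}, the first $s-1$ rounds are full, and they serve $X_k$ before $X_j$. Hence $c(x_\ell)\le c(y_\ell)$ for $1\le\ell\le s-1$.
    \item Let $k>j$. By \eqref{eq:sizes}, $t\ge s$. We have $c(x_\ell)\le c(y_{\ell-1})$ for $2\le\ell\le s-1$, since $y_{\ell-1}$ was dealt before $x_\ell$. Weak collectivity gives $c(x_1)\le c(y_{s-1})+c(y_s)$.
\end{itemize}
In both cases, adding the inequalities completes the proof.
\end{proof}

The allocation is found with one sort and three evaluations of $c_3$, in time $O(m\log m)$.

\begin{remark}
The same proof works for $n-1$ additive, weakly collective, IDO agents and one monotone agent. Deal the full rounds in the order $X_1,\dots,X_n$ and the incomplete round in the order $X_n,X_{n-1},\dots$
\end{remark}

\section{A tEFX Allocation for Two 2-ratio-bounded Cost Functions}\label{sec:tefx}

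For $i\in\{1,2\}$ let $\Delta_i=\max_{b\in M}c_i(b)$. Call a bundle $X_j$ \emph{$i$-light} if $c_i(X_j)-c_i(X_k)\le\Delta_i$ for all $k$. If $c_i$ is 2-ratio-bounded, then $\Delta_i\le2c_i(b)$ for every chore $b$, so an $i$-light bundle is tEFX-feasible for agent $i$. The algorithm below starts with Graham's list scheduling \cite{Graham} and then moves chores in the same direction as Algorithm 2 of \cite{YM}.

\begin{algorithm}[H]
\caption{Finding Light Bundles}\label{alg:light}
\begin{algorithmic}[1]
\Require Additive, 2-ratio-bounded cost functions $c_1,c_2$.
\Ensure A partition $(X_1,X_2,X_3)$.
\State Start with three empty bundles. Add the chores in any order, each to a $c_1$-cheapest bundle.
\State Name the bundles so that $X_3$ is $c_2$-cheapest.
\While{neither $X_1$ nor $X_2$ is 2-light}
    \State Move any chore from the $c_1$-costlier of $X_1,X_2$ to $X_3$.
\EndWhile
\end{algorithmic}
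\end{algorithm}

\begin{theorem}\label{thm:tefx}
If $c_1,c_2$ are additive and 2-ratio-bounded, and $c_3$ is monotone, then a tEFX allocation exists and can be found in time $O(m)$.
\end{theorem}

\begin{proof}
We claim that, throughout the loop, $X_1$ and $X_2$ are 1-light and $X_3$ is 2-light. This holds at the start: adding a chore to a $c_1$-cheapest bundle keeps all bundles 1-light, and a $c_2$-cheapest bundle is 2-light.

Consider an iteration, and say that it moves a chore out of $X_1$. Since neither $X_1$ nor $X_2$ is 2-light before the move, $X_3$ is $c_2$-cheapest and
\[
c_2(X_3)-c_2(X_j)<-\Delta_2\qquad\text{for } j=1,2.
\]
In particular there is a chore to move. The move raises each of these differences by at most $2\Delta_2$, so $X_3$ stays 2-light. Among the differences $c_1(X_j)-c_1(X_k)$ with $j\in\{1,2\}$, only $c_1(X_2)-c_1(X_1)$ can rise. It was at most $0$ and rises by at most $\Delta_1$, so $X_1$ and $X_2$ stay 1-light.

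Each iteration enlarges $X_3$, so there are at most $m$ of them. At the end, one of $X_1,X_2$ is light for both agents, the other is 1-light, and $X_3$ is 2-light. Observation~\ref{obs:choose} gives a tEFX allocation. If we maintain the six totals $c_i(X_j)$, $i\in\{1,2\}$, then each insertion, test and move takes constant time. The total time is therefore $O(m)$.
\end{proof}

\section{EFX Existence for Two Collective Cost Functions without IDO}\label{sec:general}

This section combines two known devices. Sorting items into blocks by one valuation and distributing each block according to others was used for envy-freeness up to one good by Bu et al.\ \cite{Bu}. As noted in \cite{Market}, it is an instance of an algorithm of Biswas and Barman \cite{BB}. Letting agents set aside their cheapest chores and add them back at the end is used in \cite[Section 3]{KMS}.

\begin{algorithm}[H]
\caption{Dealing the Chores without a Common Order}\label{alg:general}
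\begin{algorithmic}[1]
\Require Additive, weakly collective cost functions $c_1,c_2$ on $m=3q+r$ chores, $0\le r\le2$.
\Ensure A partition $(X_1,X_2,X_3)$.
\State For $i=1,\dots,r$, agent $i$ sets aside her cheapest remaining chore $e_i$.
\State List the other chores by non-increasing $c_1$-cost, and cut the list into consecutive triples $T_1,\dots,T_q$.
\State Start with empty bundles $Y_1,Y_2,Y_3$.
\For{$\ell=1,\dots,q$}
    \State Order the bundles by non-increasing $c_2$-cost and $T_\ell$ by non-decreasing $c_2$-cost.
    \State Add to each bundle the chore of $T_\ell$ in the same position.
\EndFor
\State Rename the bundles so that $Y_1$ is $c_1$-cheapest and $c_2(Y_2)\le c_2(Y_3)$.
\State Put $X_j=Y_j\cup e_j$ for $j\le r$, and $X_j=Y_j$ for $j>r$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:general}
If $c_1,c_2$ are additive and weakly collective, and $c_3$ is monotone, then an EFX allocation exists and can be found in time $O(m\log m)$. In particular, this holds if $c_1,c_2$ are additive and 2-ratio-bounded.
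\end{theorem}

The proof rests on one inequality.

\begin{lemma}\label{lem:balance}
At the end of Algorithm~\ref{alg:general}, for $i\in\{1,2\}$, $j\ne k$ and every chore $e\in M\setminus Y_k$,
\[
c_i(Y_j)\le c_i(Y_k)+c_i(e).
\]
\end{lemma}

\begin{proof}
This is trivial for $q=0$. Otherwise let $x_\ell$ and $y_\ell$ be the chores of $T_\ell$ in $Y_j$ and $Y_k$, and note that $e\ne y_\ell$.

For $i=1$, add the inequalities $c_1(x_\ell)\le c_1(y_{\ell-1})$ for $2\le\ell\le q$ and $c_1(x_1)\le c_1(y_q)+c_1(e)$.

For $i=2$, put $D_\ell=\sum_{h\le\ell}\bigl(c_2(x_h)-c_2(y_h)\bigr)$. We show $D_\ell\le c_2(e)$ by induction, starting from $D_0=0$. If $D_{\ell-1}>0$, the dealing rule gives $c_2(x_\ell)\le c_2(y_\ell)$, so $D_\ell\le D_{\ell-1}\le c_2(e)$. If $D_{\ell-1}\le0$, then $D_\ell\le c_2(x_\ell)-c_2(y_\ell)\le c_2(e)$ by weak collectivity. The case $\ell=q$ is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
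If $j>r$, then $X_j=Y_j$ is EFX-feasible for both agents $i\in\{1,2\}$. Indeed, for $b\in X_j$ and $k\ne j$, Lemma~\ref{lem:balance} with $e=b$ gives $c_i(X_j\setminus b)\le c_i(Y_k)\le c_i(X_k)$.

If $i\le r$, then $X_i$ is EFX-feasible for agent $i$. Indeed, $e_i$ is her cheapest chore in $X_i$, so it suffices to show $c_i(Y_i)\le c_i(X_k)$ for $k\ne i$. For $k>i$ this follows from the renaming. For $k<i$ we have $X_k=Y_k\cup e_k$, and it is Lemma~\ref{lem:balance} with $e=e_k$.

Since $r\le2$, both $X_i$ and $X_3$ are EFX-feasible for agent $i$, for $i=1,2$. Observation~\ref{obs:choose} gives an EFX allocation. Apart from one sort, the algorithm takes time $O(m)$.
\end{proof}

\section{Conclusion and Future Work}

For three agents, of whom two are additive and one is monotone, we have shown the following.
\begin{enumerate}
    \item If the additive costs are weakly collective and IDO, a fixed dealing pattern yields an EFX allocation.
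    \item If they are 2-ratio-bounded, a greedy pass followed by at most $m$ transfers yields a tEFX allocation.
    \item Weak collectivity of the two additive costs suffices for EFX, with no assumption on their orderings.
\end{enumerate}
The first statement extends to any number of agents with one unrestricted. Our proof of the third handles only two orderings, one to form the rounds and one to deal them. It would be interesting to know whether EFX allocations exist for $n-1$ weakly collective additive agents with unrelated orderings and one monotone agent. For three agents, one may also ask whether a single weakly collective additive agent is enough, as a single 2-ratio-bounded one is for tEFX \cite{Afshinmehr}.

\begin{thebibliography}{99}

\bibitem{Afshinmehr} M.~Afshinmehr, M.~Ansaripour, A.~Danaei and K.~Mehlhorn. Approximate EFX and exact tEFX allocations for indivisible chores: Improved algorithms. arXiv:2410.18655, 2024.

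\bibitem{Akrami} H.~Akrami, N.~Alon, B.~R. Chaudhury, J.~Garg, K.~Mehlhorn and R.~Mehta. EFX: A simpler approach and an (almost) optimal guarantee via rainbow cycle number. In \emph{Proc.\ EC}, 2023.

\bibitem{Amanatidis} G.~Amanatidis, G.~Birmpas, A.~Filos-Ratsikas, A.~Hollender and A.~A. Voudouris. Maximum Nash welfare and other stories about EFX. arXiv:2001.09838, 2020.

\bibitem{Secretive} E.~R. Arunachaleswaran, S.~Barman and N.~Rathi. Fair division with a secretive agent. In \emph{Proc.\ AAAI}, 2019.

\bibitem{Market} S.~Barman, S.~Ebadian, M.~Latifian and N.~Shah. Fair division with market values. arXiv:2410.23137, 2024.

\bibitem{BB} A.~Biswas and S.~Barman. Fair division under cardinality constraints. In \emph{Proc.\ IJCAI}, 2018.

\bibitem{Bu} X.~Bu, Z.~Li, S.~Liu, J.~Song and B.~Tao. Fair division with allocator's preference. arXiv:2310.03475, 2023.

\bibitem{Caragiannis} I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah and J.~Wang. The unreasonable fairness of maximum Nash welfare. In \emph{Proc.\ EC}, 2016.

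\bibitem{CGM} B.~R. Chaudhury, J.~Garg and K.~Mehlhorn. EFX exists for three agents. In \emph{Proc.\ EC}, 2020.

\bibitem{CS} V.~Christoforidis and C.~Santorinaios. On the pursuit of EFX for chores: Non-existence and approximations. In \emph{Proc.\ IJCAI}, 2024.

\bibitem{Graham} R.~L. Graham. Bounds for certain multiprocessing anomalies. \emph{Bell System Technical Journal}, 45:1563--1581, 1966.

\bibitem{HeTao} W.~He and B.~Tao. EFX for additive chores: Nonexistence, Pareto incompatibility, and bi-valued existence. arXiv:2606.08872, 2026.

\bibitem{KMS} Y.~Kobayashi, R.~Mahara and S.~Sakamoto. EFX allocations for indivisible chores: Matching-based approach. arXiv:2305.04168, 2023.

\bibitem{LiLiWu} B.~Li, Y.~Li and X.~Wu. Almost (weighted) proportional allocations for indivisible chores. In \emph{Proc.\ ACM Web Conference}, 2022.

\bibitem{Steinhaus} H.~Steinhaus. The problem of fair division. \emph{Econometrica}, 16:101--104, 1948.

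\bibitem{YM} L.~Yin and R.~Mehta. On the envy-free allocation of chores. arXiv:2211.15836, 2022.

\bibitem{Zhang} X.~Zhang. EFX allocations of chores for three agents with cost matrices of rank at most two. arXiv:2612.30700, 2026.

\end{thebibliography}

\end{document}
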